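# SPARE: Three Spare Terminals Keep a Dynamic Network Connected with Polylogarithmic Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

A satellite has few link terminals, the set of satellites it can see keeps changing, and every new link takes time to establish. Online-learning methods for this problem have guarantees for a continuous relaxation, but the links they finally select need be neither connected nor stable. We present **Spanning backbones via Port Allocation and REpair (SPARE)**, a deterministic polynomial-time algorithm for the discrete problem. Under arbitrary edge insertions and deletions, it maintains a spanning forest of maximum degree at most $(1+\varepsilon)\Delta^*+3$, where $\Delta^*$ is the current optimum. It changes an amortized $(\log n)^{O(\log(1/\varepsilon))}$ edges per update. For bounded $\Delta^*$ this gives degree $\Delta^*+3$ with polylogarithmic recourse, a fully dynamic counterpart of the Fürer–Raghavachari theorem. We deduce a randomized online algorithm that uses three spare terminals per satellite and is polylogarithmically competitive, in service plus setup cost, with the best bounded-degree connected schedule chosen in hindsight. Without spare terminals, linear recourse can be necessary.

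## 1 Introduction

The inter-satellite links of a constellation must meet three requirements at once. They must connect the satellites, respect the number of terminals on each one, and change rarely, because pointing and acquiring a link is slow. Meanwhile, orbital motion, launches and failures alter the set of possible links.

Norberto, Ferreira and Soares [1, 2] treat reconfiguration as online convex optimization over fractional Laplacians. Their method, ASTRA, has regret guarantees for the fractional iterates and obtains links by thresholding. They point out that the accumulated rounding error can be linear in the horizon, and only some of their Starlink topologies are connected. This leaves a basic question open: *can an actual bounded-degree topology be kept connected, under arbitrary changes, while switching few links?*

The difficulty is that repairs branch. A replacement link occupies a terminal at both ends. If both satellites are full, each must give up a link, and those two links need replacements in turn.

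**Contributions.** We answer the question positively for every sequence of graphs. Specifically, we:

- **Maintain near-minimum degree with polylogarithmic recourse** (Theorem 3.1). The algorithm is deterministic and allows individual degree bounds. To our knowledge, polylogarithmic recourse was not known even for a constant-factor approximation of the degree.
- **Control the cost of the links** (Theorem 3.6). For costs of bounded ratio, the tree can also be kept within a factor $1+\eta$ of the cheapest tree that meets the degree bounds.
- **Compete with the best schedule in hindsight** (Theorem 3.7). This bound does not depend on the horizon or on how often visibility changes.
- **Show that slack in the degree is necessary** (Theorem 4.1). Exact degree bounds can force recourse $\Omega(n)$. The factor $1+\varepsilon$ cannot be removed when $\Delta^*$ is unbounded.

## 2 Related Work and Background

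Several methods for satellite networks reduce link churn in experiments, by penalizing it [3] or by repairing the previous topology [4]. We seek worst-case guarantees.

For a fixed graph, minimizing the maximum degree of a spanning tree is NP-hard, and Fürer and Raghavachari [5] achieve $\Delta^*+1$. Goemans [6] achieves optimal cost with additive violation two, and Singh and Lau [7] reduce the violation to one. Degree $\lceil(1+\varepsilon)\Delta^*\rceil+1$ was recently obtained in near-linear time [8]. These results do not control how the tree changes with the graph.

For changing inputs, Gupta, Talwar and Wieder [9] and Bhattacharya, Buchbinder, Levin and Saranurak [10] maintain competitive spanning trees without degree bounds. The framework of [10] also handles degree bounds fractionally, but sampling from its solution loses a logarithmic factor in the degree. Dynamic contention resolution [11] rounds packing problems by discarding elements, so it does not preserve connectivity. Online degree-bounded Steiner forest [12] concerns arriving demands in a fixed graph and has a logarithmic degree ratio.

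**Tools from earlier work.** We use Goemans's ideas that extreme points have sparse support, and that orienting the support reduces degree constraints to matroid intersection [6]. Short augmenting paths in the presence of slack go back to [13, 14], and binary rebuilding schedules to [15]. Theorem 3.7 combines our main theorem with Winnow updates [16], the thresholds and epochs of [9], and sampling as in [17]. Running a low-recourse algorithm inside a stable sample is the strategy of [10]. The main new ingredient is Lemma 3.3, which stops a branching repair early with almost no loss in degree.

## 3 SPARE: Spanning backbones via Port Allocation and REpair

We first state the main guarantee. We then describe how one solution is repaired, and how repairs are scheduled online. Proofs are in the appendices.

### 3.1 Discrete topology reconfiguration

Let $V$ be a set of $n\ge4$ vertices and $\mathcal E$ the set of all pairs of vertices. We identify a graph with its edge set $E\subseteq\mathcal E$, and write $E[U]$ for its edges inside $U\subseteq V$. An absent satellite is an isolated vertex.

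A *spanning forest* of $E$ is a forest in $E$ with the same components as $E$. Let $r(E)$ be its size, and let $\mathcal B(E)\subseteq\mathbb R^{\mathcal E}$ be the convex hull of the spanning forests. For a vector $x$, we write $|x|$ for the sum of its entries, $\deg_x(v)$ for the sum over edges at $v$, and $\|x\|_0$ for the size of its support. We call $E$ *$b$-feasible* if some $x\in\mathcal B(E)$ has $\deg_x(v)\le b_v$ for all $v$.

Graphs $E_1,E_2,\dots$ arrive online. After seeing $E_t$, the algorithm outputs a spanning forest $T_t$ of $E_t$. We set $E_0=T_0=\emptyset$.

**Theorem 3.1 (Dynamic bounded-degree spanning forests).** *Let $\varepsilon\in(0,1/2]$ and $b_v\ge1$ for all $v$. Let $\delta_t$ be the least $\delta\ge0$ for which $E_t$ is $(b+\delta\mathbf 1)$-feasible. There is a deterministic online algorithm, running in time polynomial in the input size and $1/\varepsilon$, such that for all $t$ and $v$,*
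$$\deg_{T_t}(v)\le\big\lceil(1+\varepsilon)(b_v+\delta_t)+2.65\big\rceil$$
*and*
$$\sum_{i\le t}|T_i\triangle T_{i-1}|\le R\sum_{i\le t}|E_i\triangle E_{i-1}|,\qquad R=(\log n)^{O(\log(1/\varepsilon))}.$$

We call $R$ the *recourse*. The input may depend on the algorithm's earlier outputs.

**Corollary 3.2.**

*(a) Let $\Delta_t^*$ be the least maximum degree of a spanning forest of $E_t$. Maximum degree $(1+\varepsilon)\Delta_t^*+3$ can be maintained with recourse $(\log n)^{O(\log(1/\varepsilon))}$.*

*(b) Let $d\ge2$ and let $b_v\le d$ be positive integers. If every $E_t$ is $b$-feasible, then degrees at most $b_v+3$ can be maintained with recourse $(\log n)^{O(\log d)}$.*

### 3.2 Repairing a topology

Along with the forest, SPARE stores a sparse fractional solution that guides later repairs. Fix
$$\lambda=\lceil\log_2n\rceil,\qquad \ell=\lambda+2,\qquad \tau=\frac1{6\ell},\qquad K=\frac{20}{\tau}=120\ell.$$
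For degree bounds $\beta_v\ge1$, define
$$s_v=\tfrac12+\varepsilon\beta_v,\qquad k_v=\lceil\beta_v+s_v+2\rceil,\qquad Z_j(v)=K\Big(\beta_v+\big(\tfrac14+j\tau\big)s_v\Big).$$

A *certificate of depth* $j\le\ell$ for $(E,\beta)$ is an integer vector $z\in K\mathcal B(E)$ whose support $F$ satisfies
$$\deg_z(v)\le Z_j(v)\quad\text{for all }v\in V,\tag{1}$$
$$|F[U]|\le(2+j\tau)|U|\quad\text{for all }U\subseteq V.\tag{2}$$

A *plan* on $F$ consists of a spanning forest $T$ of $F$ and, for each edge of $F\setminus T$, one endpoint at which that edge is *reserved*. The *load* of $v$ is $\deg_T(v)$ plus the number of edges reserved at $v$. The *overload* of the plan is $\sum_v(\mathrm{load}(v)-k_v)_+$. A *state* is a certificate together with a plan of overload zero on its support.

When an instance $(E,\beta)$ changes to $(E',\beta')$, we measure the change by
$$m=|E\triangle E'|+\sum_v\big\lceil(\beta_v-\beta'_v)_+\big\rceil.\tag{3}$$
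Primed quantities refer to the new instance.

**Update of the certificate.** We let the branching repair run for a limited number of steps, drawing replacements from a fresh solution of the new instance. Each intermediate solution may be badly overloaded. In a geometrically weighted average of them, however, the overloads telescope away.

To keep the repair small, we root the fresh solution. Every replacement edge then has a parent end and a child end. A vertex is a child only once in each forest, so relief at child ends can be postponed for about $1/\varepsilon$ steps.

**Lemma 3.3 (Blending).** *Let $z$ be a certificate of depth $j<\ell$ for $(E,\beta)$, and let $E'$ be $\beta'$-feasible. One can compute $y\in K\mathcal B(E')$ with*
$$\deg_y(v)\le Z'_{j+1}(v)-4\ \text{ for all }v,\qquad \|y-z\|_0\le\Gamma_0m,$$
*where $\Gamma_0=(\log n)^{O(\log(1/\varepsilon))}$.*

**Update of the plan.** A reserved edge raises only one load when it enters the forest. Repairs of a plan therefore follow paths, and the certificate keeps these paths short.

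**Lemma 3.4.** *On the support of a certificate, a plan of overload $D$ can be turned into one of overload zero by changing $O(DK\varepsilon^{-1}\log n)$ forest edges.*

The two updates combine as follows.

**Lemma 3.5 (Repair).** *Every feasible instance has a state of depth $0$. Given a state $(z,T)$ of depth $j<\ell$ for $(E,\beta)$ and a $\beta'$-feasible graph $E'$, there is a state $(z',T')$ of depth $j+1$ for $(E',\beta')$ with*
$$|T\triangle T'|\le\Gamma m,\qquad\text{where }\Gamma_0\le\Gamma=(\log n)^{O(\log(1/\varepsilon))}.$$
*Both states can be computed in polynomial time.*

### 3.3 Online solutions

Each repair increases the depth, so SPARE never chains more than $\lambda$ of them. It keeps one state at each level $j=0,\dots,\lambda$, and refreshes level $j$ once every $\pi_j=2^{\lambda-j}$ edge updates.

The optimal degree may fall before a level is refreshed. Level $j$ anticipates this by choosing its bounds through a linear program that allows a few exceptions:
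$$\min_{\delta\ge0,\ \xi\ge0,\ x\in\mathcal B(E)}\ \delta\qquad\text{subject to}\quad \deg_x(v)\le b_v+\delta+\xi_v\ \ \forall v,\qquad|\xi|\le4(\pi_j-1).\tag{4}$$

**Algorithm 1: SPARE**

Initially all states are empty, with $\delta^j=0$ and $\xi^j=0$. Level $j$ uses the bounds $\beta^j_v=b_v+\delta^j+\max(\xi^j_v,0.1)$. Let $\sigma_t=\sum_{i\le t}|E_i\triangle E_{i-1}|$. In each round with $\sigma_t>\sigma_{t-1}$:

1. Let $j(t)$ be the least $j$ for which $(\sigma_{t-1},\sigma_t]$ contains a multiple of $\pi_j$.
2. For $j=j(t),\dots,\lambda$ in order:
   - Solve (4) for $E_t$ to obtain $\delta^j$ and $\xi^j$.
   - If $j=0$, compute a state of depth $0$ for $(E_t,\beta^0)$.
   - Otherwise, obtain a state for $(E_t,\beta^j)$ by applying Lemma 3.5 to a copy of the state at level $j-1$.
3. Output the forest at level $\lambda$.

Appendix E shows that this algorithm satisfies Theorem 3.1. Refreshing level $0$ more often also controls link costs, such as lengths.

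**Theorem 3.6 (Link costs).** *Let $c\in[1,W]^{\mathcal E}$ and $\eta\in(0,1]$. Suppose every $E_t$ with $t\ge1$ is connected and $b$-feasible, and let*
$$\mathrm{OPT}_t=\min\{\langle c,x\rangle:\ x\in\mathcal B(E_t),\ \deg_x\le b\}.$$
*A deterministic algorithm achieves the degree bound of Theorem 3.1 together with $c(T_t)\le(1+\eta)\mathrm{OPT}_t$ for all $t\ge1$. Its recourse, counting changes after the first round, is $O(WR/\eta)$.*

We next consider an online-learning protocol. In round $t$ the learner sees $E_t$ and chooses $T_t$. A loss vector $c_t\in[0,1]^{\mathcal E}$ is then revealed. The learner pays for service and for setting up links:
$$\mathrm{Cost}(T)=\sum_t\big(c_t(T_t)+|T_t\setminus T_{t-1}|\big).$$
A *comparator* is any sequence $S_t\subseteq E_t$, with $S_0=\emptyset$, such that $S_t$ has the same components as $E_t$ and $\deg_{S_t}\le b$.

**Theorem 3.7 (Competitive reconfiguration).** *Let $d\ge2$ and let $b_v\le d$ be positive integers. There is a randomized online algorithm with the following guarantee on every input that is fixed in advance and admits a comparator. It always plays a spanning forest with degrees at most $b_v+3$, and for every comparator $S$,*
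$$\mathbb E\,\mathrm{Cost}(T)\le(\log n)^{O(\log d)}\,\mathrm{Cost}(S).$$
*In each round it solves polynomially many linear programs, each with an efficient separation oracle.*

## 4 Necessity of Spare Terminals

The following bound holds even when the whole input is known in advance. It adapts the familiar chain construction for edge orientations; compare [14].

**Theorem 4.1.** *Let $d\ge3$, $C\ge0$ and $L\ge2$ be integers with $2LC\le d-2$. There are two graphs $E,E'$ on $n=L(d+1)$ vertices, each having a spanning tree of maximum degree at most $d$, with the following property. Any spanning trees $T\subseteq E$ and $T'\subseteq E'$ of maximum degree at most $d+C$ satisfy*
$$|T\triangle T'|\ge\frac{L-1}{8}\,|E\triangle E'|>0.$$

Alternate between the two graphs. With $C=0$ and $d=4$, the recourse is $\Omega(n)$. With $C$ constant and $d=\Theta(\sqrt n)$, it is $\Omega(\sqrt n)$. With $C=4$ and $d=\lfloor1/\varepsilon\rfloor$, we see that the guarantee of Corollary 3.2(a) requires recourse $\Omega(1/\varepsilon)$.

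**Limitations.** We do not know whether one or two spare terminals suffice, or whether the recourse can be polynomial in both $\log n$ and $1/\varepsilon$. Our recourse bound is amortized, its constants are large, and we report no experiments. SPARE maintains a connected backbone under linear costs. It does not bound path lengths or regret for the quadratic loss of [1].

## Conclusions

Connectivity, bounded degree and stability can be achieved together on arbitrary dynamic graphs. For bounded degrees, three spare terminals per node reduce the number of link changes per update from linear to polylogarithmic. The same three terminals allow an online controller to compete with a schedule that knows the future.

## References

[1] J. Norberto, R. N. Ferreira, C. Soares. ASTRA: ADMM-accelerated topology reconfiguration for dynamic satellite constellations. arXiv:2609.33993, 2026.

[2] J. Norberto, R. Ferreira, C. Soares. Online learning for dynamic constellation topologies. arXiv:2603.25954, 2026.

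[3] D. Ron et al. Time-dependent network topology optimization for LEO satellite constellations. INFOCOM, 2025.

[4] M. Ali, B. Zhang. LEO topology design under real-world deployment constraints. arXiv:2602.07756, 2026.

[5] M. Fürer, B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. J. Algorithms, 1994.

[6] M. X. Goemans. Minimum bounded degree spanning trees. FOCS, 2006.

[7] M. Singh, L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. J. ACM, 2015.

[8] S. Bhattacharya, E. Farokhnejad, T. Saranurak, H. Wang. Faster algorithms for minimum degree spanning tree. arXiv:2607.11413, 2026.

[9] A. Gupta, K. Talwar, U. Wieder. Changing bases: multistage optimization for matroids and matchings. arXiv:1404.3768, 2014.

[10] S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak. Chasing positive bodies. FOCS, 2023.

[11] M. Feldman, G. Kehne, R. Levin, S. Sarkar. Dynamic contention resolution schemes. arXiv:2609.21993, 2026.

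[12] S. Dehghani et al. Online degree-bounded Steiner network design. arXiv:1704.05430, 2017.

[13] W. H. Cunningham. Improved bounds for matroid partition and intersection algorithms. SIAM J. Comput., 1986.

[14] G. S. Brodal, R. Fagerberg. Dynamic representations of sparse graphs. WADS, 1999.

[15] J. L. Bentley, J. B. Saxe. Decomposable searching problems I. J. Algorithms, 1980.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[17] C. Chekuri, K. Quanrud, M. R. Torres. Fast approximation algorithms for bounded degree and crossing spanning tree problems. arXiv:2011.03194, 2021.

[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

[19] D. R. Karger. Random sampling in cut, flow, and network design problems. Math. Oper. Res., 1999.

## A Polyhedral background

We use four standard facts; see [18], and [6, 7] for (P2).

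- **(P1)** $\mathcal B(E)$ consists of the vectors $x\ge0$ supported on $E$ with $x(\mathcal E[S])\le|S|-1$ for all nonempty $S\subseteq V$, and with equality when $S$ is a component. These constraints can be separated in polynomial time.
- **(P2)** For $x\in\mathcal B(E)$, there is a laminar family of tight sets whose constraints, restricted to the support of $x$, span those of all tight sets.
- **(P3)** Every integer point of $K\mathcal B(E)$ is a sum of $K$ spanning forests.
- **(P4)** Let $x\in K\mathcal B(E)$, and let $u\ge0$ be dominated by some point of $K\mathcal B(E)$. Then $u+w\in K\mathcal B(E)$ for some $0\le w\le(x-u)_+$. If $u$ and $x$ are integral, $w$ can be taken integral.

Both (P3) and (P4) are algorithmic. In the next two lemmas, $y'$ is computed in polynomial time and can be required to satisfy $\langle c,y'\rangle\le\langle c,y\rangle$ for a given $c$. The first is Goemans's sparsity argument [6], applied to a subset of the vertices. The second is iterated relaxation as in [7].

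**Lemma A.1 (Sparsification).** *Let $y\in K\mathcal B(E)$ and $U\subseteq V$. There is $y'\in K\mathcal B(E)$ that has the same degrees as $y$, equals $y$ outside $\mathcal E[U]$, and has support $F'\subseteq\operatorname{supp}y$ with $|F'[X]|\le2|X|$ for all $X\subseteq U$.*

*Proof.* The points satisfying all the conditions but the last form a polytope containing $y$. Let $y'$ be a cheapest vertex of it, and take a laminar family for $y'$ from (P2).

Fix a nonempty $X\subseteq U$. The traces of the family on $X$ are laminar, so at most $|X|-1$ distinct traces have two or more elements. Consider perturbations supported on $F'[X]$ that sum to zero inside each such trace and at each vertex of $X$. These are at most $2|X|-1$ equations. If $|F'[X]|>2|X|$, a nonzero perturbation exists. Small multiples of either sign are feasible, which is impossible at a vertex. ∎

**Lemma A.2 (Rounding).** *For $y\in K\mathcal B(E)$ there is an integer $y'\in K\mathcal B(E)$ with $\lfloor y\rfloor\le y'\le\lceil y\rceil$ and $\deg_{y'}(v)\le\deg_y(v)+4$ for all $v$.*

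*Proof.* Suppose the current $y$ has $f>0$ fractional coordinates. Consider the points of $K\mathcal B(E)$ between $\lfloor y\rfloor$ and $\lceil y\rceil$ that preserve the degree of every vertex with at least five fractional edges. Replace $y$ by a cheapest vertex of this polytope.

We claim that some coordinate becomes integral. Suppose not, and take a laminar family from (P2). For each member, consider the edges inside it that lie inside no smaller member. These edge sets are disjoint and have integer sums, so each contains either no fractional coordinate or at least two. They therefore impose at most $f/2$ equations on the fractional coordinates. The degrees impose at most $2f/5$. Since $f/2+2f/5<f$, the point is not a vertex, a contradiction.

Repeat until $y$ is integral. A degree changes only once at most four of its edges are fractional, and each of these then moves by less than one in total. ∎

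## B Proof of Lemma 3.3

Set
$$q=\lceil1/\varepsilon\rceil,\qquad\theta=1+\frac1{10q},\qquad h=1+\lceil\log_{1.1}(27\ell)\rceil,\qquad I=hq.$$
Then $q\ge2$, $1.1\le\theta^q\le1.106$ and $h=O(\log\log n)$.

**The fresh solution.** By feasibility and Lemma A.2, there is an integer $x\in K\mathcal B(E')$ with $\deg_x(v)\le K\beta'_v+4$. We view integer vectors as multisets of edge copies. By (P3), write $x$ as a sum of $K$ spanning forests, and root all their trees. Each copy in $x$ now has a parent end and a child end, and each vertex is the child end of at most $K$ copies.

**The process.** For $0\le i<I$ we build multisets $a^i\le z$ of removed copies and $w^i\le x$ of added copies. Both grow with $i$, and they satisfy
$$y^i:=z-a^i+w^i\in K\mathcal B(E').$$
Let $P_i(v)$ and $C_i(v)$ count the copies in $w^i$ whose parent end, respectively child end, is $v$. For $i<0$, the quantities $w^i$, $P_i$ and $C_i$ are zero. Define
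$$Q_i(v)=\big(Z_j(v)-Z'_j(v)\big)_++\theta P_{i-1}(v)+\theta^qC_{i-q}(v).$$
Start with $a$ equal to the restriction of $z$ to $E\setminus E'$. Step $i$ has two parts.

1. For each $v$ in turn, while $\deg_a(v)<\lfloor Q_i(v)\rfloor$ and $z-a$ has a copy at $v$, add such a copy to $a$. Call the result $a^i$.
2. Extend $u=z-a^i+w^{i-1}$ to an integer point of $K\mathcal B(E')$ using (P4) and $x$. Add the new copies to $w^{i-1}$ to obtain $w^i$.

Fact (P4) applies because $u$ is a sum of $K$ forests of $E'$ when $i=0$, and $u\le y^{i-1}$ when $i>0$. Since $(x-u)_+\le x-w^{i-1}$, the new copies can be chosen among the unused copies of $x$.

The output is
$$y=\sum_{i=0}^{I-1}\alpha_iy^i,\qquad\alpha_i=\frac{\theta^{-i}}{\sum_{p=0}^{I-1}\theta^{-p}}.$$
It lies in $K\mathcal B(E')$ by convexity.

**Degrees.** Using $\theta\le1+\varepsilon/10$ and $K\ge480$, we have
$$\theta P_{i-1}(v)+\theta^qC_{i-q}(v)\le\theta\deg_x(v)+(\theta^q-\theta)K\le\Big(1+\frac\varepsilon{10}\Big)K\beta'_v+4.2+0.106K\le Z'_j(v).\tag{5}$$
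After the first part of step $i$, either $z-a^i$ has no copy at $v$, or $\deg_{a^i}(v)>Q_i(v)-1$. Use (5) in the first case and (1) in the second. Both give
$$\deg_{z-a^i}(v)\le Z'_j(v)+1-\theta P_{i-1}(v)-\theta^qC_{i-q}(v).$$
Add $\deg_{w^i}(v)=P_i(v)+C_i(v)$ and average over $i$. Since $\theta\alpha_i=\alpha_{i-1}$ and $\theta^q\alpha_i=\alpha_{i-q}$, the sums telescope:
$$\deg_y(v)\le Z'_j(v)+1+\alpha_{I-1}P_{I-1}(v)+\sum_{i=I-q}^{I-1}\alpha_iC_i(v).\tag{6}$$

The denominator of $\alpha_i$ is at least $q\theta^{-q}\ge0.9q$. Hence, for $i\ge I-q$,
$$\alpha_i\le\frac{1.1^{1-h}}{0.9q}\le\frac1{24\ell q}=\frac\tau{4q}.$$
Also $P_{I-1}(v)\le2K\beta'_v$ and $C_i(v)\le K$. The last two terms of (6) therefore sum to at most
$$\frac{\tau K\varepsilon\beta'_v}{2}+\frac{\tau K}{4}=\frac{\tau Ks'_v}{2}.$$
Finally, $Z'_{j+1}(v)=Z'_j(v)+\tau Ks'_v$ and $\tau Ks'_v/2\ge5$. This gives $\deg_y(v)\le Z'_{j+1}(v)-4$.

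**Size.** Over steps $0,\dots,i$, at most $Q_i(v)$ copies are removed on behalf of $v$, because each such removal raises $\deg_a(v)$. Thus
$$|a^i|\le K|E\setminus E'|+\sum_vQ_i(v).$$
Moreover,
$$|w^i|=|a^i|+K\big(r(E')-r(E)\big)\le|a^i|+K|E'\setminus E|.$$
Each copy has one parent end and one child end, and $(Z_j(v)-Z'_j(v))_+\le2K(\beta_v-\beta'_v)_+$. So both $|a^i|$ and $|w^i|$ are at most
$$N_i:=2Km+\theta|w^{i-1}|+\theta^q|w^{i-q}|.$$
Put $\nu_i=\theta^{-i}N_i$, and $\nu_i=0$ for $i<0$. Then
$$\nu_i\le2Km+\nu_{i-1}+\nu_{i-q}.$$

Suppose $Y\ge2Km$ bounds all $\nu_i$ before some block of $q$ consecutive indices. Within that block $\nu_i\le\nu_{i-1}+2Y$, so $\nu_i\le(2q+1)Y$. After $h$ blocks,
$$N_{I-1}\le2Km\big(\theta^q(2q+1)\big)^h\le2Km(3q)^h.$$
The vectors $y$ and $z$ differ only on the supports of $a^{I-1}$ and $w^{I-1}$. We may therefore take
$$\Gamma_0=4K(3q)^h=(\log n)^{O(\log(1/\varepsilon))}.\qquad∎$$

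## C Proof of Lemma 3.4

**Plans as bases.** Let $H_v=\{(e,v):v\in e\in F\}$ and $H(U)=\bigcup_{v\in U}H_v$. Let $\mathcal N$ be the matroid on $H(V)$ obtained from the dual of the graphic matroid of $F$ by replacing each edge with its two half-edges, in parallel.

Plans correspond to bases $B$ of $\mathcal N$: put $(e,v)$ in $B$ when $e\notin T$ and $e$ is reserved at its other endpoint. Then
$$\mathrm{load}(v)=\deg_F(v)-|B\cap H_v|.$$
Writing $f_v=\deg_F(v)-k_v$, we have $\mathrm{load}(v)\le k_v$ exactly when $|B\cap H_v|\ge f_v$.

**Expansion.** Let $J$ be the set of edges of $F$ that meet $U$. The dual rank formula gives
$$\operatorname{rank}_{\mathcal N}H(U)=|J|-\big(r(F)-r(F\setminus J)\big),\qquad|J|=\sum_{v\in U}\deg_F(v)-|F[U]|.$$
Every spanning forest of $F$ has at least $r(F)-r(F\setminus J)$ edges in $J$. Since $z/K\in\mathcal B(F)$, this difference is at most $\sum_{v\in U}\deg_z(v)/K$. By (1), (2), $j\tau\le1/6$ and $s_v\ge1/2$,
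$$\operatorname{rank}_{\mathcal N}H(U)-f(U)\ge\sum_{v\in U}\Big(k_v-\frac{\deg_z(v)}K-\frac{13}6\Big)\ge\sum_{v\in U}\Big(\frac{7s_v}{12}-\frac16\Big)\ge\sum_{v\in U}\frac{s_v}4.\tag{7}$$
Since $z$ is integral, $f_v\le\deg_F(v)\le\deg_z(v)\le2Ks_v/\varepsilon$. With $\gamma=\varepsilon/(8K)$, we obtain
$$\operatorname{rank}_{\mathcal N}H(U)\ge(1+\gamma)f(U).\tag{8}$$

**Short paths.** Draw an arc $v\to v'$ if some $g\in H_v\setminus B$ has an element of $B\cap H_{v'}$ in its fundamental circuit. Let $v_0$ be overloaded, so that $f_{v_0}\ge1$. Let $U_i$ be the set of vertices reachable from $v_0$ by at most $i$ arcs. Then $B\cap H(U_{i+1})$ spans $H(U_i)$.

If every $v\in U_{i+1}$ has load at least $k_v$, then (8) gives
$$(1+\gamma)f(U_i)\le|B\cap H(U_{i+1})|\le f(U_{i+1}).$$
But $f(U)\le2|F|\le5n$ for all $U$. Hence some vertex $v$ with load below $k_v$ lies at distance $p=O(\gamma^{-1}\log n)$ from $v_0$.

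Take a shortest path $v_0,\dots,v_p$ to this vertex. Let $g_i\in H_{v_{i-1}}\setminus B$ and $g'_i\in B\cap H_{v_i}$ witness its $i$-th arc. Since the path is shortest, the circuit of $g_i$ contains no $g'_{i'}$ with $i'>i$. We can therefore exchange $g'_i$ for $g_i$ in the order $i=p,\dots,1$, as each circuit is intact when its turn comes.

This lowers the load of $v_0$ by one, raises that of $v_p$ by one, and changes no other load. The overload falls by one and at most $2p$ forest edges change. Repeat $D$ times. ∎

## D Proof of Lemma 3.5

For a state of depth $0$, multiply a feasible point by $K$. Apply Lemma A.1 with $U=V$, and then Lemma A.2. The result is a certificate because $4\le K/8$. Now apply Lemma 3.4 to an arbitrary plan.

**The new certificate.** Take $y$ from Lemma 3.3, and put $N=\Gamma_0m$ and $\widehat F=\operatorname{supp}y$. By (2),
$$|\widehat F[X]|\le(2+j\tau)|X|+N\quad\text{for all }X.$$
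Let $\kappa=2+(j+1)\tau$. Choose $U\subseteq V$ maximizing $|\widehat F[U]|-\kappa|U|$, which is a minimum-cut computation. The maximum is nonnegative, so $|U|\le N/\tau$ and $|\widehat F[U]|\le3N/\tau+N$.

Apply Lemma A.1 to $y$ and $U$, and then Lemma A.2. Call the result $z'$ and its support $F'$. Then $\deg_{z'}\le Z'_{j+1}$. For every $X$, the maximality of $U$ gives
$$|F'[X]|\le|F'[X\cap U]|+|\widehat F[X\cup U]|-|\widehat F[U]|\le2|X\cap U|+\kappa|X\setminus U|\le\kappa|X|.$$
So $z'$ is a certificate of depth $j+1$. Rounding leaves integer coordinates unchanged, and therefore
$$\mu:=|F\triangle F'|\le\|z'-z\|_0\le N+|\widehat F[U]|\le4N/\tau.$$

**The new plan.** Extend $T\cap F'$ to a spanning forest of $F'$. This removes at most $\mu$ edges from $T$ and adds at most $\mu$. Keep the reservations of old edges that remain outside the forest, and reserve the other non-forest edges arbitrarily.

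An edge of $F'\setminus F$ adds at most two to the loads, and an old edge entering the forest adds one. In addition, $\sum_v(k_v-k'_v)_+\le2m$ by (3). The overload is thus at most $3\mu+2m$. Lemma 3.4 finishes the repair, with
$$\Gamma=O\big(\Gamma_0K\tau^{-1}\varepsilon^{-1}\log n\big).\qquad∎$$

## E Proof of Theorem 3.1 and Corollary 3.2

Level $j$ always holds a state of depth at most $j$. Level $\lambda$ is refreshed whenever the graph changes. Since $\pi_\lambda=1$, it has $\xi^\lambda=0$ and $\delta^\lambda=\delta_t$. Its forest therefore satisfies
$$\deg_{T_t}(v)\le\big\lceil(1+\varepsilon)(b_v+\delta_t+0.1)+2.5\big\rceil,$$
which implies the degree bound.

**Each repair is small.** Suppose level $j\ge1$ is refreshed in round $t$, and level $j-1$ was last refreshed in round $t'\le t$. Initialization counts as round $0$. No multiple of $\pi_{j-1}$ lies in $(\sigma_{t'},\sigma_t]$, so $|E_{t'}\triangle E_t|<2\pi_j$.

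We claim that $\delta^{j-1}\le\delta^j$. Take the point $x$ that solves (4) at level $j$, and write it as a convex combination of spanning forests of $E_t$. Restrict each forest to $E_{t'}$ and extend it to a spanning forest of $E_{t'}$. This adds at most $|E_{t'}\triangle E_t|$ edges to each forest, so the degree increases total at most $4\pi_j$. Since
$$4(\pi_j-1)+4\pi_j=4(\pi_{j-1}-1),$$
the value $\delta^j$ is feasible in the program solved at level $j-1$. This proves the claim.

It follows that $(\beta^{j-1}_v-\beta^j_v)_+\le(\xi^{j-1}_v-0.1)_+$. For every $a\ge0$ we have $\lceil(a-0.1)_+\rceil\le10a$. The change (3) therefore satisfies
$$m\le2\pi_j+10|\xi^{j-1}|\le82\pi_j.$$

**Amortization.** Let $T^j$ be the forest at level $j$. Level $j$ is refreshed whenever level $j-1$ is, so $|T^j\triangle T^{j-1}|\le82\Gamma\pi_j$ at the end of every round. Summing over levels gives $|T^\lambda\triangle T^{j-1}|\le164\Gamma\pi_j$.

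A round with $j(t)=j\ge1$ leaves $T^{j-1}$ unchanged, so it changes at most $328\Gamma\pi_j$ output edges. A round with $j(t)=0$ changes at most $2n\le2\pi_0$. Among the first $t$ rounds, at most $\sigma_t/\pi_j$ have index $j$. The theorem follows with $R=328\Gamma(\lambda+1)$. ∎

For Corollary 3.2(a), take $b\equiv1$ and replace $\varepsilon$ by $\varepsilon/3$. If $E_t\ne\emptyset$, then $1+\delta_t\le\Delta_t^*$. Apply the inequality $\lceil a+0.65\rceil\le1+3a$, valid for all $a\ge0$, with $a=\varepsilon\Delta_t^*/3$. For (b), take $\varepsilon=1/(3d)$ and note that $1/3+2.65<3$. ∎

## F Proof of Theorem 3.6

Run Algorithm 1 with $\beta=b$ at every level. Compute all levels in round $1$, and count updates from then on. Let $\pi_0$ be the largest power of two not exceeding $\max\{1,\eta(n-1)/(3W\Gamma)\}$, and use the periods $\pi_0,\pi_0/2,\dots,1$. Level $0$ will have depth $2$, so all depths are at most $\ell$.

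**A cheap state at level 0.** When level $0$ is refreshed in round $t'$, take a cheapest point of $K\mathcal B(E_{t'})$ with degrees at most $Z_1$. Lemmas A.1 and A.2 turn it into a certificate $z$ of depth $2$, at no greater cost.

By (2) and Hall's theorem, each edge $e\in F$ can be split into shares $\varphi_{e,v}$ at its two endpoints, summing to one, so that each vertex receives at most $13/6$. The vector
$$p_{(e,v)}=(1-z_e/K)(1-\varphi_{e,v})$$
lies in the base polytope of the matroid $\mathcal N$ of Appendix C. As in (7),
$$\deg_F(v)-p(H_v)\le\deg_z(v)/K+13/6\le k_v.$$
By Edmonds's intersection theorem [18], a matroid base polytope remains integral after imposing integer lower bounds on disjoint sets. The cost of the forest is an affine function of the base. We can thus compute a plan of overload zero with $c(T^0)\le\langle c,z\rangle/K$.

**Later rounds.** If $\pi_0=1$, this already gives $c(T_t)\le\mathrm{OPT}_t$. Otherwise, consider any round $t\ge t'$ before the next refresh of level $0$, so that $|E_t\triangle E_{t'}|<\pi_0$.

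Lemmas A.1 and A.2 give a certificate of depth $0$ for $E_t$ with cost at most $K\,\mathrm{OPT}_t$. Apply Lemma 3.3 to it with $E_{t'}$ as the new graph. The result lies in $K\mathcal B(E_{t'})$ and has degrees at most $Z_1$. It differs from the certificate in at most $\Gamma\pi_0$ coordinates, each by at most $K$. Hence $c(T^0)\le\mathrm{OPT}_t+W\Gamma\pi_0$.

The repair at level $j$ has $m\le2\pi_j$, so $|T_t\triangle T^0|\le2\Gamma\pi_0$. Since $\mathrm{OPT}_t\ge n-1$,
$$c(T_t)\le\mathrm{OPT}_t+3W\Gamma\pi_0\le(1+\eta)\mathrm{OPT}_t.$$
Refreshing level $0$ contributes recourse $2n/\pi_0=O(W\Gamma/\eta)$. The other levels contribute at most $R$, as in Appendix E. ∎

## G Proof of Theorem 3.7

Let $M=|\mathcal E|$, $\varepsilon=1/(9d)$ and $\mathcal P_t=\{x\in\mathcal B(E_t):\deg_x\le b\}$. Let $\Lambda$ be a sufficiently large constant times $\varepsilon^{-2}\log n$.

Each edge has a weight $u_e$, initially $1/M$, and a meter that accumulates its losses $c_t(e)$. *Resetting* an edge sets its weight to $1/M$ and its meter to zero. Put $p_e=u_e$ if $u_e\ge2/M$, and $p_e=0$ otherwise. Draw independent uniform thresholds $\zeta_e\in[0,1)$ once, at the start.

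**Algorithm 2: round $t$**

1. Reset every edge that is outside $E_t$ or whose meter is at least $1$.
2. While no $x\in\mathcal P_t$ satisfies $x\le p$, perform a *promotion*:
   - Find $g\ge0$, supported on $\{e\in E_t:u_e<1\}$, with $\langle g,p\rangle<1\le\langle g,x\rangle$ for all $x\in\mathcal P_t$.
   - Multiply each $u_e$ by $1+\min(g_e,1)$.
3. Let $A_t=\{e:\zeta_e<\Lambda p_e\}$. If $A_t$ is $(1+\varepsilon)b$-feasible and has the same components as $\operatorname{supp}p$, set $G_t=A_t$. Otherwise the sample *fails*, and we set $G_t=\operatorname{supp}p$.
4. Give $G_t$ to the algorithm of Theorem 3.1, with bounds $(1+\varepsilon)b$, and play its forest.

The vector $g$ exists by linear programming duality, since the constraints $x_e\le p_e$ are redundant when $u_e\ge1$ or $e\notin E_t$. The weights stay in $[1/M,2)$ and do not depend on the thresholds.

After step 2, $\operatorname{supp}p\subseteq E_t$ is $b$-feasible and has the same components as $E_t$. So the output is always a spanning forest of $E_t$, with degrees at most $\lceil(1+\varepsilon)^2b_v+2.65\rceil=b_v+3$.

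**Number of promotions.** Let $N$ be their total number. Consider the potential
$$\Phi=\sum_{e\in S_t}\log_2(2/u_e)\ge0.$$
The comparator contains a forest in $\mathcal P_t$, so $\sum_{e\in S_t}\min(g_e,1)\ge1$. Since $\log_2(1+a)\ge a$ on $[0,1]$, each promotion lowers $\Phi$ by at least one. In particular, a round has at most $M\log_2(2M)$ promotions.

The potential rises, by at most $\log_2(2M)$, only when an edge enters the comparator or is reset while in it. During one uninterrupted stay of an edge in the comparator, the comparator pays at least $1$ for that edge between any two resets. Therefore
$$N\le2\log_2(2M)\,\mathrm{Cost}(S).\tag{9}$$

**Cost of the samples.** A promotion raises $|u|$ by at most $\langle g,p\rangle+M\cdot(2/M)<3$. For each edge, divide the rounds into *epochs* at its resets. Within an epoch, its weight does not decrease and its losses total less than $2$.

The probability that the edge is sampled during an epoch is at most $\Lambda p_e\le2\Lambda(u_e-1/M)$, evaluated at the end of that epoch. So the expected number of sampled edge–epoch pairs is at most $6\Lambda N$. Each pair contributes at most $2$ to $\sum_t|A_t\triangle A_{t-1}|$ and at most $2$ to $\sum_tc_t(A_t)$.

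**Probability of failure.** Fix a round, and take $x\in\mathcal P_t$ with $x\le p$. Set $\hat x_e=x_e$ if $\Lambda x_e\ge1$, and $\hat x_e=\Lambda^{-1}\mathbf 1[\zeta_e<\Lambda x_e]$ otherwise. Then $\mathbb E\hat x=x$ and $\operatorname{supp}\hat x\subseteq A_t$.

We use Karger's sampling theorem [19] in the following form. Suppose a multigraph on at most $n$ vertices has independent edge weights in $[0,1/\Lambda]$, and every cut has expected weight at least $1$. Then, for our choice of $\Lambda$, all cuts are within a factor $1\pm\varepsilon/3$ of their expectations with probability at least $1-n^{-5}$.

Apply this in each component of $E_t$, splitting deterministic weights into parallel pieces. With probability at least $1-n^{-4}$ it holds in all components. The weight crossing a partition is half the sum of the cuts around its parts. So in $\hat x/(1-\varepsilon/3)$, every partition of a component into $i$ parts is crossed by weight at least $i-1$.

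By the Tutte–Nash-Williams theorem [18], this vector dominates a point of $\mathcal B(E_t)$. Its degrees are at most
$$\frac{1+\varepsilon/3}{1-\varepsilon/3}\,b_v\le(1+\varepsilon)b_v.$$
Thus the sample fails with probability at most $n^{-4}\le M^{-2}$.

**Cost of failures.** If $N=0$, all graphs are empty, so assume $N\ge1$. Start a new *stretch* in round $1$, and in each round that has a promotion or resets an edge of weight above $1/M$. Each such reset follows a promotion of that edge. There are therefore at most $1+(M+1)N\le3MN$ stretches.

Within a stretch $p$ is constant, so the sample fails in all its rounds or in none. Each edge of $\operatorname{supp}p$ also stays in a single epoch. A failing stretch thus adds at most $2M$ to $\sum_t|G_t\triangle G_{t-1}|$ and at most $2M$ to $\sum_tc_t(G_t)$. The expected total addition is $O(N)$.

Since $T_t\subseteq G_t$, Theorem 3.1 gives $\mathbb E\,\mathrm{Cost}(T)=O(R\Lambda N)$. Combining this with (9) proves the theorem. ∎

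## H Proof of Theorem 4.1

Take a path $p_1,\dots,p_L$ and vertices $u_1,\dots,u_L$, with $u_i$ adjacent to $p_i$. Add sets $J_0,\dots,J_{L-1}$ of $d-1$ vertices each. For $i\ge1$, every vertex of $J_i$ is adjacent to $u_i$ and $u_{i+1}$. The vertices of $J_0$ are adjacent only to $u_1$ in $E$, and only to $u_L$ in $E'$. Thus $|E\triangle E'|=2(d-1)$. In either graph, attaching one set to each $u_i$ gives a spanning tree of maximum degree $d$.

For $1\le i<L$, let $Y_i\subseteq J_i$ consist of the vertices not joined to $u_{i+1}$ in $T$. The set
$$X=\{u_1,\dots,u_i\}\cup J_0\cup\dots\cup J_{i-1}\cup Y_i$$
is a proper subset of $V$, so at least $|X|=id+|Y_i|$ edges of $T$ meet it. All these edges meet $\{u_1,\dots,u_i\}$. Hence $id+|Y_i|\le i(d+C)$, that is, $|Y_i|\le iC$. Symmetrically, at most $(L-i)C$ vertices of $J_i$ are not joined to $u_i$ in $T'$.

So at least $d-1-LC$ vertices of $J_i$ are joined to $u_{i+1}$ in $T$ and to $u_i$ in $T'$. At most one of them has both its edges in $T$, since two would form a cycle. Each of the others contributes an edge to $T'\setminus T$. Therefore
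$$|T\triangle T'|\ge(L-1)(d-2-LC)\ge\frac{(L-1)(d-2)}2\ge\frac{L-1}8\,|E\triangle E'|.\qquad∎$$
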